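# FLATTEST MINIMIZERS AND THE LIMITS OF WEAKLY DAMPED GRADIENT TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi:\mathbb R^N\to\mathbb R$ be a convex function with a nonempty set $S$ of minimizers, and let $\gamma\ge0$ be a continuous function such that $\int_0^{+\infty}e^{-\int_0^t\gamma}\,dt=+\infty$. We ask which points can be limits of nonconstant solutions of $\ddot x+\gamma(t)\dot x+\partial\Phi(x)\ni0$. With no further assumption, we show that such a limit $\overline x$ is a *flattest* minimizer: there are no $z\in S$ and $\lambda>1$ such that

$$(\star)\qquad \Phi(z+\lambda h)\le\Phi(\overline x+h)\quad\text{for all small } h.$$

Our main result goes in the converse direction. Let $\Phi$ be semialgebraic, let $S$ be compact with empty interior, and let $\gamma(t)=\alpha/(1+t)$ with $0<\alpha\le1$. For a dense set of initial data, there is a solution whose energy has an exact power decay and which approaches the set of flattest minimizers outside a set of times of density zero. No smoothness is needed, and the proof rests on Gromov's nonsqueezing theorem. Under additional assumptions on the smoothness and the Hessian of $\Phi$ near one minimizer, these solutions converge. As an application, any relative interior point of a compact convex set with empty interior attracts an open dense set of initial data, for a suitable potential with this set of minimizers.

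*2020 Mathematics Subject Classification.* Primary 34A60, 34D05; Secondary 52A41, 53D05, 90C25.

*Key words and phrases.* Convex function, sublevel set, vanishing damping, flat minimizer, symplectic nonsqueezing.

## 1. Introduction

A particle subject only to a viscous friction $\gamma\in\mathcal C(\mathbb R_+,\mathbb R_+)$ has a velocity proportional to $e^{-\Gamma(t)}$, where $\Gamma(t):=\int_0^t\gamma$. If it is not at rest initially, it travels an infinite distance precisely when

$$\int_0^{+\infty}e^{-\Gamma(t)}\,dt=+\infty.\tag{1.1}$$

A similar lack of convergence may be expected for the system

$$\ddot x(t)+\gamma(t)\dot x(t)+\partial\Phi(x(t))\ni0,\qquad t\ge0,\tag{E}$$

when the convex function $\Phi:\mathbb R^N\to\mathbb R$ has a continuum $S$ of minimizers. Cabot and Thibault [5, Theorem 7.6], extending [4, Theorem 4.1], proved that under (1.1) no nonstationary solution converges to a point $\overline x\in S$ whose normal and tangent cones satisfy

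$$-N_S(\overline x)\subset\operatorname{int}(T_S(\overline x))\cup\{0\}.\tag{1.2}$$

They deduced this from their formula $N_S(\overline x)=\limsup_{x\to\overline x}\mathbb R_+\partial\Phi(x)$. The obtuseness condition (1.2) fails at acute corners of $S$, and at every point of $S$ if $\operatorname{int}S=\emptyset$.

Much of the later work concerns the damping $\alpha/t$ of [17] and asks whether all solutions converge for every smooth convex potential with a minimizer. This is true for $\alpha>3$ [1, 13] and for $\alpha=3$ [9], and false for $\alpha<3$ [14, 15]. We consider a different question, raised by the points that (1.2) leaves out. *Under (1.1), which minimizers of a given potential can be limits of nonconstant solutions, and do they actually attract solutions?*

The answer involves more than the normal cone. Let $S^\flat$ be the set of points $\overline x$ for which $(\star)$ holds for no $z\in S$ and no $\lambda>1$. We first show that, under (1.1) alone,

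$$x(\cdot)\text{ nonconstant and }x(t)\to\overline x\quad\Longrightarrow\quad\overline x\in S^\flat.\tag{1.3}$$

Since $S^\flat=\emptyset$ when $\operatorname{int}S\ne\emptyset$, the latter condition can replace (1.2) in the theorem of [5].

Our main purpose is to obtain a converse. Assume that $\Phi$ is semialgebraic, that $\min\Phi=0$, and that $S$ is compact with empty interior. The minimal width of $[\Phi\le w]$ is then of order $w^\theta$ as $w\downarrow0$, for some $\theta>0$. Let $\gamma(t)=\alpha/(1+t)$ with $0<\alpha<1+2\theta$. This range contains the values $0<\alpha\le1$, for which (1.1) holds. We prove that the limit

$$\lim_{t\to+\infty}t^{\frac{2\alpha}{1+2\theta}}\Big(\tfrac12|\dot x(t)|^2+\Phi(x(t))\Big)\tag{1.4}$$

exists and is finite for every solution. It is positive for solutions issued from a dense set of initial data. Whenever it is positive, $d(x(t),S^\flat)\to0$ outside a set of times of density zero.

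The exceptional times disappear under local smoothness assumptions. For instance, let $\dim S=N-1$, and let $\Phi$ be $\mathcal C^\infty$ near a relative interior point $\overline x$ of $S$ at which $\Delta\Phi|_S$ has a positive strict local minimum. Then $S^\flat=\{\overline x\}$ and the above solutions converge to $\overline x$. If moreover $\nabla\Phi$ is locally Lipschitz, their initial data form an open dense set. Thus (1.1) is compatible with the convergence of the generic solution, even when there is a continuum of minimizers.

That transverse oscillations push a particle toward the wide part of a valley is classical for smooth, nondegenerate, stiff potentials [16, 3]. Morteza [14, 15] uses this effect to build divergent solutions, and finds the threshold $\alpha=1+2/p$ for an explicit planar family with transverse growth of order $p$. A related drift is exploited for discrete algorithms in [6]. For $\theta=1/p$, the exponent in (1.4) is that of Aujol, Dossal and Rondepierre [2], who obtain an upper bound under an Euler-type inequality and show its optimality on power functions. Slowly decaying solutions of other equations with vanishing damping are studied in [12].

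The classical analysis of the drift relies on adiabatic invariants, which are not available for a general nonsmooth potential. We replace them with an approximate Euler inequality for subgradients and with Gromov's nonsqueezing theorem [8]. The idea that nonsqueezing forbids the uniform decay of a mode is known for Hamiltonian partial differential equations; see Kuksin [11].

Section 2 collects the tools, and Section 3 establishes (1.3). Section 4 describes the shape of the small sublevel sets. The main theorem is proved in Section 5, and the convergence result in Section 6. Section 7 gives two applications.

## 2. Notation and preliminary results

Throughout, $\Phi:\mathbb R^N\to\mathbb R$ is convex with $\min\Phi=0$. We write $S=\operatorname{argmin}\Phi$ and $S_w=[\Phi\le w]$. If $S$ is compact, so is every $S_w$. The letters $c$ and $C$ denote positive constants that may change from line to line.

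A *solution* of (E) is a map $x\in W^{2,1}_{loc}(\mathbb R_+,\mathbb R^N)$ such that

$$\xi(t):=-\ddot x(t)-\gamma(t)\dot x(t)\in\partial\Phi(x(t))\quad\text{a.e.}$$

Its initial data are $(x(0),\dot x(0))$, and its energy is $W=\frac12|\dot x|^2+\Phi(x)$. Uniqueness is not assumed.

**Lemma 2.1.** (i) *Every solution satisfies $\dot W=-\gamma|\dot x|^2$ a.e. Hence $W(0)e^{-2\Gamma}\le W\le W(0)$, and $W(0)>0$ if the solution is nonconstant.*

(ii) *Let $\Phi_n\ge0$ be convex functions converging locally uniformly to $\Phi$. Let $x_n$ be solutions for the potentials $\Phi_n$, with bounded initial data. Then a subsequence converges in $\mathcal C^1([0,T])$, for every $T$, to a solution of* (E).

*Proof.* (i) The function $\Phi\circ x$ is locally Lipschitz. For almost every $t$, the function $s\mapsto\Phi(x(s))-\langle\xi(t),x(s)\rangle$ is differentiable and minimal at $s=t$. Thus $(\Phi\circ x)'=\langle\xi,\dot x\rangle$ a.e., and $\dot W=-\gamma|\dot x|^2\ge-2\gamma W$.

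(ii) By (i), $x_n$ and $\dot x_n$ are uniformly bounded on $[0,T]$. The functions $\Phi_n$ are equi-Lipschitz on bounded sets, so $\xi_n$ and $\ddot x_n$ are bounded too. Along a diagonal subsequence, $x_n\to x$ in $\mathcal C^1([0,T])$ and $\xi_n\to\xi=-\ddot x-\gamma\dot x$ weakly-star in $L^\infty(0,T)$. For $z\in\mathbb R^N$ and a bounded measurable set $A\subset\mathbb R_+$, we may pass to the limit in

$$\int_A\big(\Phi_n(z)-\Phi_n(x_n)-\langle\xi_n,z-x_n\rangle\big)\,dt\ge0.$$

Letting $z$ range over a countable dense set gives $\xi\in\partial\Phi(x)$ a.e. $\square$

We endow $\mathbb R^{2N}$ with the symplectic form $\sum dx_i\wedge dp_i$. The next statement is Gromov's nonsqueezing theorem [8].

**Theorem 2.2.** *If a smooth symplectic embedding maps an open ball of radius $\rho$ in $\mathbb R^{2N}$ into $\{x_1^2+p_1^2\le R^2\}$, then $\rho\le R$.*

In particular, if the image lies in $\{|x_1|\le a,\ |p_1|\le b\}$, then

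$$\rho^2\le2ab.\tag{2.1}$$

To see this, compose with the map $(x_1,p_1)\mapsto(\sqrt{b/a}\,x_1,\sqrt{a/b}\,p_1)$.

We also need two standard facts of semialgebraic geometry; see [7]. First, a set defined by a first-order formula from semialgebraic data is semialgebraic. Second, a semialgebraic function on $]0,1[$ either vanishes near $0$ or is equivalent to $aw^\nu$ as $w\downarrow0$, with $a\ne0$ and $\nu\in\mathbb Q$.

## 3. A necessary condition for the limits of trajectories

**Definition 3.1.** A minimizer $z$ is *flatter* than a point $\overline x\in\mathbb R^N$ if there is $\lambda>1$ such that $\Phi(z+\lambda h)\le\Phi(\overline x+h)$ for all $h$ near $0$. We denote by $S^\flat$ the set of points that admit no flatter minimizer.

By continuity of $\Phi$, we have $S^\flat\subset S$. The definition can be expressed through the subgradients at nearby points.

**Lemma 3.2.** *A point $\overline x$ lies outside $S^\flat$ if and only if there exist $q\in\mathbb R^N$ and an open neighborhood $U$ of $\overline x$ such that*

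$$\langle\xi,q-x\rangle\ge2\Phi(x)\quad\text{for all }x\in U,\ \xi\in\partial\Phi(x).\tag{3.1}$$

*In particular, $S^\flat$ is closed.*

*Proof.* Let $z$ and $\lambda$ be as in Definition 3.1, and let $1<\lambda'<\lambda$. For $x=\overline x+h$ near $\overline x$, convexity gives $\Phi(z+\lambda'h)\le(\lambda'/\lambda)\Phi(x)$. Set $q=\overline x+(\overline x-z)/(\lambda'-1)$, so that $z+\lambda'h-x=(\lambda'-1)(x-q)$. The subdifferential inequality yields

$$\langle\xi,q-x\rangle\ge\frac{1-\lambda'/\lambda}{\lambda'-1}\,\Phi(x),$$

and (3.1) follows by taking $\lambda'$ close to $1$.

Conversely, assume (3.1). We may suppose that $\overline x\in S$. Choose $\lambda>1$ such that $z:=q+\lambda(\overline x-q)\in U$. For small $h$, the point $x'=z+\lambda h$ lies in $U$, and $\overline x+h-x'=(1-1/\lambda)(q-x')$. Applying (3.1) at $x'$ gives $\Phi(\overline x+h)\ge\Phi(x')$. The choice $h=0$ shows that $z\in S$, so $z$ is flatter than $\overline x$. $\square$

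**Theorem 3.3.** *Let $\gamma\in\mathcal C(\mathbb R_+,\mathbb R_+)$ satisfy* (1.1). *Every point $\overline x\notin S^\flat$ has a neighborhood in which no nonconstant solution of* (E) *remains for all large $t$. In particular, the limit of a convergent nonconstant solution belongs to $S^\flat$.*

*Proof.* Take $q$ and a bounded neighborhood $U$ as in Lemma 3.2. Suppose that a nonconstant solution stays in $U$ for $t\ge t_0$, and put $G=\langle\dot x,x-q\rangle$. For almost every $t\ge t_0$,

$$\dot G+\gamma G=|\dot x|^2+\langle\xi,q-x\rangle\ge2W.\tag{3.2}$$

By Lemma 2.1, $(e^\Gamma G)'\ge2W(0)e^{-\Gamma}$ with $W(0)>0$. Condition (1.1) gives $e^\Gamma G\to+\infty$, so $G\ge e^{-\Gamma}$ for large $t$. Since $G$ is the derivative of $\frac12|x-q|^2$, a second use of (1.1) shows that $x$ is unbounded, a contradiction. $\square$

**Proposition 3.4.** *If $\operatorname{int}S\ne\emptyset$, then $S^\flat=\emptyset$. If $S$ is compact and $\operatorname{int}S=\emptyset$, then $S^\flat\ne\emptyset$.*

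*Proof.* An interior point of $S$ is flatter than every point, which proves the first claim.

For the second, assume that $0\in S$ and take a unit vector $e$ orthogonal to $S$. Let $x_n$ maximize $\langle e,\cdot\rangle$ on $S_{1/n}$. The maximum is positive, because $S_{1/n}$ is a neighborhood of $0$. Along a subsequence, $x_n\to\overline x\in S$. If $(\star)$ held at $\overline x$, the point $z+\lambda(x_n-\overline x)$ would lie in $S_{1/n}$ for large $n$. Its product with $e$ would be $\lambda\langle e,x_n\rangle$, contradicting maximality. $\square$

*Remark 3.5.* Condition (1.2) implies $\operatorname{int}S\ne\emptyset$, so these two statements contain [5, Theorem 7.6]. They show that, under (1.1), no nonconstant solution converges when $S$ has an interior point, whatever its corners.

## 4. Asymptotic shape of the sublevel sets

From now on $S$ is compact, and we place the origin in $S$. For a symmetric matrix $D$ and $w>0$, we write $w^D=\exp((\log w)D)$. The Hausdorff distance is denoted by $d_H$. We consider the following condition.

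> $(\mathcal H)$ There exist a symmetric positive semidefinite matrix $D$, a compact convex set $K$ with nonempty interior, and $\sigma>0$ such that the sets $K_w:=w^{-D}S_w$ satisfy $d_H(K_w,K)=O(w^{2\sigma})$ as $w\downarrow0$.

Assume $(\mathcal H)$, and let $\Pi$ be the orthogonal projection onto $L:=\ker D$. Letting $w\downarrow0$ in $S_w=w^DK_w$ gives $S=\Pi K$. Hence $L$ is the linear span of $S$, and $(\mathcal H)$ does not depend on the choice of the origin in $S$. If $e$ is an eigenvector of $D$ with eigenvalue $\nu$, then

$$\max_{x\in S_w}|\langle e,x\rangle|\sim c\,w^\nu\quad\text{as }w\downarrow0.\tag{4.1}$$

We denote by $\theta$ the largest eigenvalue of $D$. The minimal width of $S_w$ is of order $w^\theta$, and $\theta>0$ if and only if $\operatorname{int}S=\emptyset$.

**Proposition 4.1.** *Every semialgebraic convex function with a nonempty compact set of minimizers satisfies $(\mathcal H)$.*

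*Proof.* For $w>0$, the formula $b_w(\ell)=\max_{x\in S_w}|\langle\ell,x\rangle|$ defines a norm, which is nondecreasing in $w$. For $\ell\ne0$, we have $b_w(\ell)\sim c(\ell)w^{\nu(\ell)}$ with $c(\ell)>0$ and $\nu(\ell)$ a nonnegative rational number.

The sets $\{\ell:\ b_w(\ell)=O(w^a)\}$ are nested linear subspaces. Hence $\nu$ takes finitely many values $\nu_1<\dots<\nu_m$. Let $\mathbb R^N=E_1\supset\dots\supset E_m$ be the corresponding subspaces, and put $E_{m+1}=\{0\}$. Define $D$ to be multiplication by $\nu_i$ on $E_i\cap E_{i+1}^\perp$. Every eigenvector $\ell$ of $D$ then has eigenvalue exactly $\nu(\ell)$. In particular, the sets $K_w$ remain bounded as $w\downarrow0$.

The family $(K_w)$ is semialgebraic. Its support functions therefore converge pointwise. They are equi-Lipschitz, so they converge uniformly on the unit sphere. Thus $K_w$ tends to a compact convex set $K$, which contains $0$ and is semialgebraic. The function $w\mapsto d_H(K_w,K)$ is semialgebraic and tends to $0$, so it is $O(w^{2\sigma})$ for some $\sigma>0$.

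It remains to show that $K$ spans $\mathbb R^N$. Consider the seminorm

$$b(\ell)=\max_{x\in K}|\langle\ell,x\rangle|=\lim_{w\downarrow0}b_w(w^{-D}\ell).$$

For $0<\lambda<1$, we have $b(\lambda^D\ell)=\lim_{w\downarrow0}b_{\lambda w}(w^{-D}\ell)\le b(\ell)$. The kernel of $b$ is thus invariant under all these matrices $\lambda^D$, hence under $D$. If it were nontrivial, it would contain an eigenvector $\ell$ of $D$. But for an eigenvector, $b(\ell)=c(\ell)>0$. $\square$

Condition $(\mathcal H)$ gives the following substitute for Euler's identity.

**Lemma 4.2.** *Assume $(\mathcal H)$. There exist $w_0\in\,]0,1[$, $\zeta\in\mathbb R^N$ and $C_1>0$ such that the vector field*

$$Z(x,w):=Dx+C_1w^\sigma(x-w^D\zeta)$$

*satisfies, whenever $0<w\le w_0$, $x\in S_w$ and $\xi\in\partial\Phi(x)$,*

$$\Phi(x)\le\langle\xi,Z(x,w)\rangle+C_1w^{1+\sigma}.\tag{4.2}$$

*Proof.* We first show that, for small $w$,

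$$\Phi(x)\le\langle\xi,Dx\rangle+Cw^\sigma|w^D\xi|.\tag{4.3}$$

This is clear if $x\in S$, since then $Dx=0$. The last term is nondecreasing in $w$, so we may otherwise assume that $\Phi(x)=w$.

Put $\lambda=1-w^\sigma$ and $X=w^{-D}x\in K_w$. By $(\mathcal H)$, there is $X'\in K_{\lambda w}$ with $|X'-X|\le Cw^{2\sigma}$. The point $x'=(\lambda w)^DX'$ belongs to $S_{\lambda w}$, and

$$x'-x=w^D(\lambda^DX'-X)=-w^\sigma Dx+w^DR,\qquad|R|\le Cw^{2\sigma}.$$

Therefore

$$-w^{1+\sigma}\ge\Phi(x')-\Phi(x)\ge-w^\sigma\langle\xi,Dx\rangle-Cw^{2\sigma}|w^D\xi|,$$

and division by $w^\sigma$ gives (4.3).

Next, take a closed ball in $K$ with center $\zeta$ and radius $2\varrho$. For small $w$, the convex set $K_w$ contains the concentric ball of radius $\varrho$. For every unit vector $e$, we then have $\langle\xi,w^D(\zeta+\varrho e)-x\rangle\le w$. Hence

$$\varrho\,|w^D\xi|\le\langle\xi,x-w^D\zeta\rangle+w.$$

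Substituting this in (4.3) proves (4.2). $\square$

## 5. Attraction toward the flattest minimizers

In this section $\Phi$ satisfies $(\mathcal H)$ and $\operatorname{int}S=\emptyset$. We set

$$\kappa=\frac2{1+2\theta}\in\,]0,2[,\qquad\mathcal E=e^{\kappa\Gamma}W,$$

and we assume that

$$\gamma\text{ is }\mathcal C^1\text{ and nonincreasing},\qquad\int_0^{+\infty}\gamma=+\infty,\qquad\int_0^{+\infty}\gamma^2e^{\kappa\Gamma/2}<+\infty.\tag{5.1}$$

For $\gamma(t)=\alpha/(1+t)$, this means $0<\alpha<1+2\theta$.

**Theorem 5.1.** *Let $\Phi$ be a convex function whose set of minimizers is nonempty, compact and has empty interior. Assume that $\Phi$ is semialgebraic or, more generally, satisfies $(\mathcal H)$. Let $\gamma$ satisfy* (5.1).

(i) *For every solution of* (E), *$\mathcal E(t)$ has a finite limit as $t\to+\infty$. We call the solution* slow *if this limit is positive.*

(ii) *The initial data of slow solutions are dense in $\mathbb R^{2N}$.*

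(iii) *For every slow solution, there is a measurable set $\mathcal T\subset\mathbb R_+$ such that*

$$\int_{\mathcal T}\gamma<+\infty\qquad\text{and}\qquad\lim_{t\to+\infty,\ t\notin\mathcal T}d(x(t),S^\flat)=0.$$

If $\gamma(t)=\alpha/(1+t)$, dominated convergence shows that $\mathcal T\cap[0,t]$ has measure $o(t)$. This gives the statement announced in the introduction.

### 5.1. Almost monotonicity of the rescaled energy

Let us introduce

$$\mu=\gamma e^{\kappa\Gamma},\qquad\beta(s)=\int_s^{+\infty}(|\dot\gamma|+\gamma^2)e^{\kappa\Gamma/2}.$$

**Lemma 5.2.** *The function $\beta$ is finite, and hence tends to $0$ at infinity. If $G$ is absolutely continuous on $[s,t]$ and $|G|\le Ae^{-\kappa\Gamma/2}$ there, then*

$$\Big|\int_s^t\mu\,(\dot G+\gamma G)\Big|\le3A\beta(s).$$

*Proof.* Finiteness follows from (5.1) by integrating

$$(\gamma e^{\kappa\Gamma/2})'=\big(-|\dot\gamma|+\tfrac\kappa2\gamma^2\big)e^{\kappa\Gamma/2}.$$

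Since $\gamma$ decreases to $0$, we have $\gamma(s)=\int_s^{+\infty}|\dot\gamma|$, whence $\gamma e^{\kappa\Gamma/2}\le\beta$. It now suffices to integrate

$$\mu(\dot G+\gamma G)=(\mu G)'-\big(\dot\gamma+(\kappa-1)\gamma^2\big)e^{\kappa\Gamma}G$$

and to use $|\kappa-1|\le1$. $\square$

**Lemma 5.3.** *Let $B\subset\mathbb R^{2N}$ be bounded. There exist $t_B,M>0$ and a nonincreasing function $\varepsilon$ tending to $0$ with the following property. Every solution with initial data in $B$ satisfies $\mathcal E\le M$ on $[t_B,+\infty[$, and*

$$\mathcal E(t)+\kappa\theta\int_s^t\mu\,|\Pi\dot x|^2\le\mathcal E(s)+\varepsilon(s)\qquad\text{for }t\ge s\ge t_B.\tag{5.2}$$

*Proof.* We begin by checking, as in [4], that $W\to0$ uniformly for these solutions. They stay in a fixed compact sublevel set with bounded velocities, so $G_0=\langle\dot x,x\rangle$ is uniformly bounded. Since $\langle\xi,x\rangle\ge\Phi(x)$,

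$$W\le\tfrac32|\dot x|^2-(\dot G_0+\gamma G_0).$$

Multiply by $\gamma$ and integrate by parts. The functions $\dot\gamma$ and $\gamma^2$ are integrable, and $\int_0^{+\infty}\gamma|\dot x|^2\le W(0)$. Hence

$$\Gamma(t)W(t)\le\int_0^t\gamma W\le C,\tag{5.3}$$

with $C$ independent of the solution.

Now let $M>0$ be arbitrary and put $w(\tau)=Me^{-\kappa\Gamma(\tau)}$. Suppose that $\mathcal E\le M$ on $[s,t]$ and that $w(s)\le w_0$. On this interval, $x\in S_w$ and $|\dot x|^2\le2w$. For $G=\langle\dot x,Z(x,w)\rangle$, we compute

$$\dot G+\gamma G=\langle D\dot x,\dot x\rangle+C_1w^\sigma|\dot x|^2-\kappa\gamma\langle\dot x,w\,\partial_wZ\rangle-\langle\xi,Z\rangle.$$

Both $Z$ and $w\,\partial_wZ$ are bounded on $S_{w_0}\times\,]0,w_0]$. Thus $|G|\le C\sqrt w$, and Lemma 4.2 gives

$$\Phi(x)\le\langle D\dot x,\dot x\rangle-(\dot G+\gamma G)+C\big(w^{1+\sigma}+\gamma\sqrt w\big).$$

On the other hand, the identity $1-\kappa/2=\kappa\theta$ yields $\dot{\mathcal E}=\kappa\mu\,(\Phi(x)-\theta|\dot x|^2)$. Since $\theta|\dot x|^2-\langle D\dot x,\dot x\rangle\ge\theta|\Pi\dot x|^2$, we obtain

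$$\dot{\mathcal E}+\kappa\theta\mu|\Pi\dot x|^2\le-\kappa\mu(\dot G+\gamma G)+CM\gamma w^\sigma+C\sqrt M\,\gamma^2e^{\kappa\Gamma/2}.$$

Integrating and using Lemma 5.2, we find

$$\mathcal E(t)+\kappa\theta\int_s^t\mu|\Pi\dot x|^2\le\mathcal E(s)+C_2\big(\sqrt M\,\beta(s)+Mw(s)^\sigma\big),\tag{5.4}$$

where $C_2$ does not depend on $M$, $s$, $t$ or the solution.

Fix $w_1\in\,]0,w_0]$ with $C_2w_1^\sigma\le1/4$. By (5.3), we can choose $t_B$ so large that $W(t_B)\le w_1/4$ for all our solutions, and that $M:=w_1e^{\kappa\Gamma(t_B)}$ satisfies $C_2\beta(t_B)\le\sqrt M/4$. Then $\mathcal E(t_B)\le M/4$. As long as $\mathcal E\le M$ on $[t_B,t]$, inequality (5.4) gives $\mathcal E(t)\le3M/4$. By continuity, $\mathcal E\le M$ on $[t_B,+\infty[$.

With this value of $M$, (5.4) holds for all $t\ge s\ge t_B$. Its last term is the required function $\varepsilon(s)$. $\square$

### 5.2. Proof of Theorem 5.1

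(i) The function $\mathcal E$ is bounded, and (5.2) implies $\limsup\mathcal E\le\liminf\mathcal E$. The same inequality gives

$$\int_0^{+\infty}\mu\,|\Pi\dot x|^2<+\infty.\tag{5.5}$$

(ii) Let $B\subset\mathbb R^{2N}$ be a closed ball of radius $\rho>0$. We claim that there is $c_B>0$ such that, for every $T>0$, some solution with initial data in $B$ satisfies

$$\mathcal E(T)\ge c_B.\tag{5.6}$$

Let $\Phi_n$ be the convolutions of $\Phi$ with a sequence of even nonnegative mollifiers. These functions are smooth and convex, and they converge locally uniformly to $\Phi$. By Jensen's inequality, $\Phi_n\ge\Phi$.

In the variables $x$ and $p=e^\Gamma\dot x$, system (E) with potential $\Phi_n$ is Hamiltonian, with Hamiltonian $\frac12e^{-\Gamma(t)}|p|^2+e^{\Gamma(t)}\Phi_n(x)$. Its solutions are global by the energy bound. Hence

$$(x(0),\dot x(0))\longmapsto\big(x(T),e^{\Gamma(T)}\dot x(T)\big)\tag{5.7}$$

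is a smooth symplectic embedding.

Let $w_n>0$ be the maximum of $\frac12|\dot x(T)|^2+\Phi_n(x(T))$ over initial data in $B$. It is bounded above independently of $n$ and $T$. Choose orthonormal coordinates whose first vector is an eigenvector of $D$ for $\theta$. Since $\Phi\le\Phi_n$, estimate (4.1) shows that (5.7) maps $B$ into

$$\big\{|x_1|\le Cw_n^\theta,\ \ |p_1|\le e^{\Gamma(T)}\sqrt{2w_n}\big\},$$

with $C$ independent of $n$ and $T$. As $\theta+\frac12=1/\kappa$, inequality (2.1) gives

$$\rho^2\le2\sqrt2\,C\,e^{\Gamma(T)}w_n^{1/\kappa}.$$

Thus $e^{\kappa\Gamma(T)}w_n\ge c_B$ for some $c_B>0$ independent of $n$ and $T$. Applying Lemma 2.1(ii) to solutions that attain $w_n$ proves (5.6).

By (5.2), the solution obtained for a given $T\ge t_B$ satisfies $\mathcal E(s)\ge c_B-\varepsilon(s)$ for all $s\in[t_B,T]$. Let $T\to+\infty$ and apply Lemma 2.1(ii) again, now with the fixed potential $\Phi$. We get a solution with initial data in $B$ such that $\mathcal E(s)\ge c_B-\varepsilon(s)$ for all $s\ge t_B$. This solution is slow.

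(iii) Let $x$ be a slow solution. Since $W\to0$, we have $|x-\Pi x|\le d(x,S)\to0$.

Fix $\overline x\in S\setminus S^\flat$, and take $q$ and $U$ from Lemma 3.2. Let $\chi:L\to[0,1]$ be smooth, equal to $1$ near $\overline x$, and compactly supported in $U\cap L$. For large $t$, the condition $\chi(\Pi x(t))\ne0$ implies $x(t)\in U$. Put

$$G=\chi(\Pi x)^2\,\langle\dot x,x-q\rangle.$$

By the computation (3.2) and Young's inequality, for almost every large $t$,

$$\dot G+\gamma G\ge2\chi(\Pi x)^2W-C\chi(\Pi x)|\Pi\dot x|\sqrt W\ge\chi(\Pi x)^2W-C|\Pi\dot x|^2.$$

We also have $|G|\le Ce^{-\kappa\Gamma/2}$. Multiplying by $\mu$ and using Lemma 5.2 and (5.5), we obtain $\int_0^{+\infty}\gamma\,\chi(\Pi x)^2\mathcal E<+\infty$. The limit of $\mathcal E$ is positive, so

$$\int_0^{+\infty}\gamma\,\chi(\Pi x)^2<+\infty.\tag{5.8}$$

Recall that $S^\flat\ne\emptyset$ by Proposition 3.4. Given $j\ge1$, cover the compact set $\{z\in S:\ d(z,S^\flat)\ge1/(2j)\}$ by finitely many open subsets of $L$, on each of which one such function $\chi$ equals $1$. If $t$ is large and $d(x(t),S^\flat)\ge1/j$, then $\Pi x(t)$ lies in their union. By (5.8), there is $s_j$ such that

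$$\mathcal T_j=\{t\ge s_j:\ d(x(t),S^\flat)\ge1/j\}\quad\text{satisfies}\quad\int_{\mathcal T_j}\gamma\le2^{-j}.$$

The set $\mathcal T=\bigcup_j\mathcal T_j$ has the required properties. $\square$

*Remark 5.4.* A rotational symmetry improves (ii). Let $A\ne0$ be a skew-symmetric matrix with range in $\ker(D-\theta\,\mathrm{Id})$, and assume that $\Phi\circ e^{sA}=\Phi$ for all real $s$. Then $\langle\xi,Ax\rangle=0$ for $\xi\in\partial\Phi(x)$, so $e^\Gamma\langle\dot x,Ax\rangle$ is constant along solutions. By (4.1), $|\langle\dot x,Ax\rangle|\le CW^{1/\kappa}$. Every solution with $\langle\dot x(0),Ax(0)\rangle\ne0$ is therefore slow. This condition holds on an open set of initial data of full measure.

*Remark 5.5.* In the generality of Theorem 5.1, we do not know whether almost every solution is slow, or whether $\mathcal T$ can be taken empty. When $S^\flat$ has several points, we do not claim that each of them is a limit.

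## 6. Convergence under a local smoothness assumption

We now remove the exceptional times. Smoothness is required near one point only, so $\Phi$ may be singular on the relative boundary of $S$. We write $x=(u,y)\in L\times L^\perp$ and $\dot x=(v,p)$, and we denote by $\operatorname{ri}S$ the relative interior of $S$.

**Theorem 6.1.** *Assume $(\mathcal H)$, with $1\le\dim S\le N-1$. Suppose that $\Phi$ is $\mathcal C^\infty$ near a point $\overline x\in\operatorname{ri}S$, and that*

$$\nabla^2\Phi(u)=\omega(u)^2H\quad\text{for }u\in S\text{ near }\overline x,\tag{6.1}$$

*where $H$ is positive semidefinite with kernel $L$, and $\omega>0$ has a strict local minimum at $\overline x$. Then $S^\flat=\{\overline x\}$ and $\kappa=1$.*

*If moreover $\gamma$ satisfies* (5.1) *and $\int_0^{+\infty}e^{-n\Gamma}<+\infty$ for some integer $n\ge1$, then every slow solution converges to $\overline x$. If in addition $\Phi$ has a locally Lipschitz gradient, the initial data of slow solutions form an open dense set.*

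The proportionality in (6.1) is automatic when $\dim S=N-1$, and one may then take $\omega^2=\Delta\Phi$. The assumptions on $\gamma$ hold for $\gamma(t)=\alpha/(1+t)$ with $0<\alpha<2$.

Take $\overline x=0$. Fix $r>0$ such that the closed ball $\{|u|\le r\}$ of $L$ lies in $\operatorname{ri}S$, inside the region of smoothness where (6.1) holds, and such that $\omega(u)>\omega(0)$ for $0<|u|\le r$. Near this ball,

$$\Phi(u,y)=\tfrac12\omega(u)^2\langle Hy,y\rangle+O(|y|^3).\tag{6.2}$$

Let $\mathcal O_k$ be the space of germs, along $\{|u|\le r\}\times\{0\}$, of smooth functions of $(u,v,y,p)$ that vanish to order at least $k$ in $(v,y,p)$. We regard $W$ as an element of $\mathcal O_2$, denote the Poisson bracket by $\{\cdot,\cdot\}$, and set

$$I_0=\frac{|p|^2+\omega(u)^2\langle Hy,y\rangle}{2\omega(u)}.$$

The next lemma is a form of the classical adiabatic invariance to all orders; see [10]. We include the usual normal form argument.

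**Lemma 6.2.** *For every $m\ge3$, there is $I\in I_0+\mathcal O_3$ such that $\{I,W\}\in\mathcal O_m$.*

*Proof.* Keep $u$ and introduce

$$Y=\sqrt\omega\,y,\qquad P=p/\sqrt\omega,\qquad V=v-\frac{\langle y,p\rangle}{2\omega}\nabla\omega.$$

This change of variables preserves the spaces $\mathcal O_k$. It is canonical, because $V\cdot du+P\cdot dY=v\cdot du+p\cdot dy$. In the new variables,

$$I_0=\tfrac12\big(|P|^2+\langle HY,Y\rangle\big),\qquad W\in W_2+\mathcal O_3,\quad\text{where }W_2:=\tfrac12|V|^2+\omega I_0.$$

Since $\{\mathcal O_j,\mathcal O_k\}\subset\mathcal O_{j+k-2}$, the quotient $\mathcal O_2/\mathcal O_m$ is a Lie algebra. For $g\in\mathcal O_k$ with $k\ge3$, the derivation $\{\cdot,g\}$ of this algebra is nilpotent. Its exponential is an automorphism, equal to the identity modulo $\mathcal O_3$. The terms $\{\frac12|V|^2,g\}$ and $I_0\{\omega,g\}$ belong to $\mathcal O_{k+1}$, so

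$$\{W_2,g\}\equiv\omega\{I_0,g\}\pmod{\mathcal O_{k+1}}.\tag{6.3}$$

Suppose that a product $\Theta$ of such automorphisms satisfies $\Theta W=\mathcal N+R$, with $\mathcal N\in W_2+\mathcal O_3$, $\{I_0,\mathcal N\}=0$ and $R\in\mathcal O_k$. For $k=3$, the identity has this property. Let $R_k$ be the part of $R$ of degree $k$ in $(V,Y,P)$.

The linear Hamiltonian flow of $I_0$ is bounded. Hence the finite-dimensional space of forms of degree $k$ is the direct sum of the kernel and the range of $\{I_0,\cdot\}$. We can thus write $R_k=\mathcal N_k+\{I_0,f\}$ with $\{I_0,\mathcal N_k\}=0$, where $\mathcal N_k$ and $f$ are forms of degree $k$ with coefficients smooth in $u$. For $g=-f/\omega$, formula (6.3) and the inequality $2k-2\ge k+1$ give

$$\exp(\{\cdot,g\})\,\Theta W\equiv\mathcal N+\mathcal N_k\pmod{\mathcal O_{k+1}}.$$

After finitely many steps we reach an automorphism $\Theta$ such that $\{I_0,\Theta W\}=0$ in $\mathcal O_2/\mathcal O_m$. Any representative of $\Theta^{-1}I_0$ can be taken for $I$. $\square$

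*Proof of Theorem 6.1.* Let $a\in S\setminus\{0\}$. Choose $\tau\in\,]0,1[$ with $|\tau a|<r$, and then $1<\lambda<\omega(\tau a)/\omega(0)$. For small $h=(h_1,y)$, formula (6.2) gives

$$\Phi(\tau(a+h_1),y)\ge\max\{\Phi(0,y),\Phi(\lambda h)\}.$$

The point on the left lies on the segment from $(0,y)$ to $a+h$. By convexity,

$$\Phi(a+h)\ge\Phi(\tau(a+h_1),y)\ge\Phi(\lambda h).$$

Thus $a\notin S^\flat$, and Proposition 3.4 shows that $S^\flat=\{0\}$.

For a fixed small $\tau>0$ and all $x\in S_1$, convexity and (6.2) give $\Phi(x)\ge\Phi(\tau x)\ge c|y|^2$. Also $\Phi(0,y)\le C|y|^2$ for small $y$. In view of (4.1), all nonzero eigenvalues of $D$ equal $1/2$. Hence $\theta=1/2$ and $\kappa=1$.

Fix an open ball $B$ of initial data, and take $I$ from Lemma 6.2 with $m=2n+2$. The estimates below are uniform for solutions issued from $B$, at large times when $|u|\le r$. At such times,

$$|v|^2+|y|^2+|p|^2\le CW\le Ce^{-\Gamma}.$$

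Along a solution, $\dot I=\{I,W\}-\gamma(v\cdot\partial_vI+p\cdot\partial_pI)$. Consequently,

$$\dot I=-\gamma\frac{|p|^2}{\omega}+O\big(\gamma W^{3/2}+W^{n+1}\big),$$

$$\frac d{dt}\frac{\langle y,p\rangle}{\omega}=\frac{|p|^2-\omega^2\langle Hy,y\rangle}{\omega}+O\big(W^{3/2}+\gamma W\big).$$

It follows that $J:=e^\Gamma\big(I+\frac{\gamma}{2\omega}\langle y,p\rangle\big)$ satisfies

$$|\dot J|\le C\big(\gamma e^{-\Gamma/2}+\gamma^2+|\dot\gamma|+e^{-n\Gamma}\big),\tag{6.4}$$

$$\mathcal E=\tfrac12e^\Gamma|v|^2+\omega(u)J+O\big(e^{-\Gamma/2}+\gamma\big).\tag{6.5}$$

The right side of (6.4) is integrable. We may therefore enlarge $t_B$ and the function $\varepsilon\to0$ of Lemma 5.3 so that

$$\omega(u(t))J(s)\le\mathcal E(t)+\varepsilon(s)\le\mathcal E(s)+2\varepsilon(s)\tag{6.6}$$

whenever $t\ge s\ge t_B$ and $|u|\le r$ on $[s,t]$.

Let $x$ be a slow solution issued from $B$, with $\mathcal E\to\mathcal E_\infty>0$. By (5.5), Theorem 5.1(iii) and the divergence of $\int\gamma$, there are times $s_j\to+\infty$ such that $u(s_j)\to0$ and $e^{\Gamma(s_j)}|v(s_j)|^2\to0$. Formula (6.5) then gives $J(s_j)\to\mathcal E_\infty/\omega(0)$.

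Let $0<\delta\le r$ and put $\omega_\delta=\min_{|u|=\delta}\omega(u)>\omega(0)$. For $s=s_j$ with $j$ large,

$$|u(s)|<\delta,\qquad\omega_\delta J(s)>\mathcal E(s)+2\varepsilon(s),\qquad\omega(0)J(s)>\varepsilon(s).\tag{6.7}$$

By (6.6), a solution issued from $B$ and satisfying (6.7) never reaches $|u|=\delta$ after time $s$. Since $\delta$ is arbitrary and $y\to0$, we conclude that $x(t)\to0$.

Any solution issued from $B$ and satisfying (6.7) is also slow, because (6.6) gives $\mathcal E(t)\ge\omega(0)J(s)-\varepsilon(s)>0$ for $t\ge s$. If $\nabla\Phi$ is locally Lipschitz, the state at time $s$ depends continuously on the initial data, so (6.7) persists for nearby data. The initial data of slow solutions then form an open set, which is dense by Theorem 5.1(ii). $\square$

## 7. Application to the selection of a minimizer

### 7.1. The Fermat–Weber problem

Let $a_1<\dots<a_k$ be points of a line in $\mathbb R^N$, $N\ge2$. Let $m_1,\dots,m_k$ be positive weights such that $m_1+\dots+m_j=m_{j+1}+\dots+m_k$ for some $j$. Up to an additive constant, take

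$$\Phi(x)=\sum_{i=1}^km_i|x-a_i|.$$

Then $S=[a_j,a_{j+1}]$. The function $\omega(u)^2:=\sum_im_i/|u-a_i|$ is strictly convex on $]a_j,a_{j+1}[$ and blows up at both ends. Denote its minimizer by $\overline x$. When $k=2$, it is the midpoint of $S$.

**Corollary 7.1.** *For this potential, let $\gamma(t)=\alpha/(1+t)$ with $0<\alpha<2$. For a dense set of initial data, some solution of* (E) *converges to $\overline x$. If $N\ge3$, all solutions issued from an open set of full measure converge to $\overline x$. If $\alpha\le1$, no nonconstant solution converges to any other point.*

*Proof.* The function $\Phi$ is semialgebraic. It is smooth near $\operatorname{ri}S$, where its Hessian is $\omega(u)^2(\mathrm{Id}-\Pi)$. The first claim follows from Theorems 5.1 and 6.1. For the second, apply Remark 5.4 to the rotations of a plane orthogonal to the line. The last claim follows from Theorem 3.3, since $S^\flat=\{\overline x\}$. $\square$

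### 7.2. Prescribed sets of minimizers

We finally show that, among conditions on the pair $(S,\overline x)$ alone, the existence of an interior point is exactly what should replace (1.2).

**Corollary 7.2.** *Let $S\subset\mathbb R^N$ be a compact convex set with more than one point, and let $\gamma(t)=\alpha/(1+t)$ with $0<\alpha\le1$.*

(i) *If $\operatorname{int}S\ne\emptyset$, then no nonconstant solution of* (E) *converges, for any convex $\Phi$ with $\operatorname{argmin}\Phi=S$.*

(ii) *If $\operatorname{int}S=\emptyset$, then every $\overline x\in S$ is the limit of a nonconstant solution, for some convex $\Phi$ with locally Lipschitz gradient and $\operatorname{argmin}\Phi=S$. If $\overline x\in\operatorname{ri}S$, then $\Phi$ can be chosen so that the solutions converge to $\overline x$ for an open dense set of initial data.*

*Proof.* Part (i) is Remark 3.5. For (ii), take $\overline x=0$ and let $L$ be the span of $S$. If $\Phi=\frac12d(\cdot,S)^2$, the subspace $L^\perp$ is invariant, and (E) reads $\ddot y+\gamma\dot y+y=0$ on it. All solutions of this equation tend to $0$ by Theorem 5.1(i), which proves the first claim.

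Now let $0\in\operatorname{ri}S$. Put $\eta(\tau)=(1+\tau^2)/2$ for $0\le\tau\le1$, and $\eta(\tau)=\tau$ for $\tau\ge1$. Following the pattern of the examples in [14], define

$$f(s,y)=\eta\big(\sqrt{s^2+|y|^2}\big)-s\qquad\text{on }\mathbb R\times L^\perp.$$

This function is convex, nonnegative, nonincreasing in $s$, and has a Lipschitz gradient. Let $s(u)=R-|u|^2$, with $R$ so large that $s\ge2$ on $S$. Then

$$\Phi(u,y)=d(u,S)^2+f(s(u),y)$$

is convex, has a locally Lipschitz gradient, and vanishes exactly on $S$.

For $s\ge1$, the inequality $f(s,y)\le w$ means $|y|^2\le2sw+w^2$. Take $D=\frac12(\mathrm{Id}-\Pi)$ and $K=\{u\in S,\ |y|^2\le2s(u)\}$. For small $w$,

$$K\subset K_w\subset\big\{d(u,S)\le\sqrt w,\ \ |y|^2\le2s(u)+w\big\}.$$

Hence $d_H(K_w,K)=O(\sqrt w)$, and $(\mathcal H)$ holds. Near $0$, the function $\Phi$ is smooth and satisfies (6.1) with $H=\mathrm{Id}-\Pi$ and $\omega^2=1/s$. Theorem 6.1 gives the conclusion. $\square$

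*Remark 7.3.* In the last example, the open dense set cannot be replaced by the set of all nonstationary data. The subspace $L$ is invariant, and $S$ has interior points relative to $L$. By (i), no nonconstant solution contained in $L$ converges.
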